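\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,stmaryrd,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\qed}{\hfill$\Box$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
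\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Exc}{\operatorname{Exc}}

\begin{document}

\title{\Large\bf Minimax Forecasting with Sparse Tucker Vector Autoregressions\\ for Arbitrarily Many Series and Long Lags}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse Tucker vector autoregressions are used to forecast panels with more series than time points, while their theory relies on a correctly specified and well-conditioned model. In this paper we determine, up to logarithmic factors in the sample size $T$, how closely a forecaster can match the best such model without these assumptions. Consider $m\ge2$ series, $p\le T$ lags, unrestricted Tucker ranks and a core of $\ell_1$ norm at most $B\in[1,T]$. The minimax excess mean squared error per series is
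\[
\min\bigl\{1,\ mp/T,\ B/\sqrt T+(Bp/T)^{2/3}\bigr\}.
\]
This rate is attained in polynomial time for every bounded sequence and for every stationary process with sub-Gaussian norm. The lower bound already holds for correctly specified stable Gaussian models. We also find the rate when the $\ell_1$ norm is weighted by graph Laplacians on the series, and the rate for exactly sparse cores with bounded entries when $m>T$. The latter is attained in polynomial time for a restricted range of lags. The proof uses a scalar filter that removes persistence essentially without increasing the loss of the whole panel. Scoring the whole panel matters: for stationary data with $m>T$, forecasting only the panel average has the rate $\min\{1,B\sqrt{p/T},(B^2/T)^{1/3}+(Bp/T)^{2/3}\}$, which can be polynomially slower.
\end{abstract}

\section{Introduction}

Panels of climate, traffic and macroeconomic measurements often contain hundreds of series observed over a comparable or smaller number of periods. The standard forecasting model for such data is the vector autoregression (VAR) of order $p$,
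\begin{equation}\label{var}
\y_t=\mathbf W_1\y_{t-1}+\cdots+\mathbf W_p\y_{t-p}+\boldsymbol\varepsilon_t,\qquad \y_t\in\R^m,\quad 1\le t\le T.
\end{equation}
It has $m^2p$ coefficients, so some structure has to be imposed on them.

One choice is sparsity. Basu and Michailidis \cite{BM} analyzed the Lasso for stable Gaussian VAR models. Another is low rank, studied through the nuclear norm by Negahban and Wainwright \cite{NW}. Wang and Tsay \cite{WT} obtained minimax estimation rates for both structures under moment and mixing conditions. Y\"uksel et al.\ \cite{YEF} treated long lags without mixing, for correctly specified models with isotropic noise. These analyses proceed by estimating the coefficients, which needs sparse coefficient matrices or a sample that grows with $m$.

Wang et al.\ \cite{WZLL} stacked $\mathbf W_1,\ldots,\mathbf W_p$ into a tensor of low Tucker rank with sparse factor matrices. Xia, Ng and Zhang \cite{XNZ} moved the sparsity to the core and added graph Laplacian penalties on the factors. Their aim was an error governed by the number $s$ of nonzero core entries, and they reported good forecasts of $125$ climate series from fewer than $100$ observations. However, their prediction bound is of order $(s+\tilde s)\log(m^2p)/T$, where $\tilde s$ bounds the number of nonzero entries of the error tensor. For dense factors $\tilde s$ is of order $m^2p$. The bound also assumes that the model is true and depends on its spectral condition numbers. It therefore leaves open whether the core alone can control the forecast error, and at what rate.

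Online learning gives guarantees without a model; see \cite{AHMS} for autoregressions. For a coefficient tensor of Frobenius norm at most $B$, online ridge regression \cite{AW,Vovk} has excess error per series of order $\min\{mp/T,B\sqrt{p/T}\}$ up to logarithms. The worst-case guarantee of matrix prediction methods \cite{FRS,HKS} applied to the lagged data is again $B\sqrt{p/T}$, because a unit-norm combination of $p$ lags of a persistent series can have variance $p$. Thus these guarantees gain nothing from the tensor structure. Marsden and Hazan \cite{MH,MH2} showed that filtering the data by a fixed monic polynomial helps to predict certain linear dynamical systems. Their bounds remove the dependence on the hidden dimension, which is a different question from the one considered here.

\subsection{Our Proposal}

We determine the minimax excess error, in the per-series mean squared error used in \cite{XNZ}, relative to all Tucker VAR models whose core has $\ell_1$ norm at most $B$. For bounded or stationary sub-Gaussian data, and up to logarithms, it is at most $B/\sqrt T+(Bp/T)^{2/3}$ whatever the number of series. In particular, about $\sqrt B\,T^{1/4}$ lags cost no more than one lag in a large panel. The full rate is the same for arbitrary bounded sequences as for correctly specified Gaussian models, and it is attained in polynomial time. To our knowledge, no matching bounds were previously known in this setting.

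The forecaster does not stay inside the Tucker class. It passes the data through two recursive least squares regressions and runs a matrix exponentiated gradient update on what remains. The main new step is Lemma \ref{filter}. Given any competing model, it constructs one scalar filter, common to all series, that bounds the spectrum of the residuals while essentially not increasing their total energy. The filtered model is then as accurate as the original one and is easier to learn. Filtering a regression by its residual autocorrelation goes back to Cochrane and Orcutt \cite{CO}. What we need is a short filter with a guarantee for every sequence and every lag profile.

Section \ref{secmodel} states the error bounds. Section \ref{secalg} presents the algorithm and its regret analysis, and Section \ref{secconc} concludes. The lemmas and Theorems \ref{main}--\ref{average} are proved in the Appendix.

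\subsection{Preliminaries}

Throughout, $m\ge2$, $T\ge2$ and $1\le p\le T$. The letters $c,C$ denote positive absolute constants. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. The symbols $\otimes$ and $\circ$ denote the Kronecker and outer products. For a vector, or a sequence of vectors or matrices, $\|\cdot\|_2^2$ is the sum of the squares of all entries. Polynomial time means polynomially many arithmetic operations and symmetric eigendecompositions in $m$ and $T$.

Put $\X_t=(\y_{t-1},\ldots,\y_{t-p})$ and $\x_t=\vect(\X_t)$. A vector $\ba\in\R^p$ is identified with a sequence supported on $\{1,\ldots,p\}$, and a tensor with the sequence of its frontal slices. With $*$ for convolution and $\cW_{(1)}$ for the mode-1 unfolding, we then have $(\ba*\y)_t=\X_t\ba$ and $(\cW*\y)_t=\cW_{(1)}\x_t$.

We use three standard facts. First, a positive semidefinite $\mathbf K$ of rank at most $d$ satisfies
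\begin{equation}\label{logdet}
\log\det(\I+\mathbf K)\le\min\{\tr\mathbf K,\ d\log(1+\tr\mathbf K)\}.
\end{equation}
Second, the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks (Fischer's inequality). Third, the squared loss on the unit ball is $1/8$-exp-concave. Hence exponential weighting of $K$ forecasters with values in the ball has total loss within $8\log K$ of the best of them \cite[Section 3.3]{CL}.

\section{Sparse Tucker Forecasting with Graph Regularization}\label{secmodel}

We divide all observations by $\sqrt m$. This leaves the transition matrices unchanged and makes $\|\y_t-\hat\y_t\|_2^2$ the mean squared error per series. Standardized series then satisfy $\E\|\y_t\|_2^2=1$.

Let $\bL_1,\bL_2$ be Laplacians of weighted graphs on the $m$ series, fixed in advance. Write
\[
\cW=\llbracket\cG;\A_1,\A_2,\A_3\rrbracket=\sum_{i,j,l}\cG_{ijl}\,\ba_{1i}\circ\ba_{2j}\circ\ba_{3l}\in\R^{m\times m\times p},
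\]
where the response, predictor and temporal factor matrices have orthonormal columns $\ba_{1i},\ba_{2j},\ba_{3l}$. The class $\mathfrak W(B)$ consists of the tensors having such a decomposition, of any ranks, with
\begin{equation}\label{class}
\sum_{i,j,l}|\cG_{ijl}|\bigl(1+\ba_{1i}^\top\bL_1\ba_{1i}+\ba_{2j}^\top\bL_2\ba_{2j}\bigr)^{1/2}\le B.
\end{equation}
Without graphs ($\bL_1=\bL_2=\mathbf 0$) this is $\|\cG\|_1\le B$. In general the class contains every decomposition with $\|\cG\|_1\le B/2$ and $\sum_{i\le2}\tr(\A_i^\top\bL_i\A_i)\le3$. So, after rescaling the graphs, it contains any given sublevel set of the penalty in \cite{XNZ}. We also consider the class $\mathfrak S(s)$ of tensors whose core has at most $s$ nonzero entries, each of absolute value at most one.

A forecaster computes $\hat\y_t$ from $\y_{1-p},\ldots,\y_{t-1}$. Its average regret and its excess risk relative to a class are
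\begin{align*}
\Reg_T&=\frac1T\sum_{t=1}^T\|\y_t-\hat\y_t\|_2^2-\inf_{\cW}\frac1T\sum_{t=1}^T\|\y_t-\cW_{(1)}\x_t\|_2^2,\\
\Exc_T&=\E\|\y_T-\hat\y_T\|_2^2-\inf_{\cW}\E\|\y_T-\cW_{(1)}\x_T\|_2^2.
\end{align*}

\subsection{Non-asymptotic Error Bounds}

The following three assumptions describe alternative settings. Each statement below uses only one of them.

\begin{assumption}\label{bounded}
The sequence $\{\y_t\}$ is arbitrary, with $\|\y_t\|_2\le1$.
\end{assumption}

\begin{assumption}\label{stat}
The process $\{\y_t\}$ is strictly stationary and $\E\exp(\|\y_t\|_2^2/4)\le2$.
\end{assumption}

\begin{assumption}\label{gauss}
The process $\{\y_t\}$ is a stationary solution of (\ref{var}) with $\cW$ in the class under consideration and $\E\|\y_t\|_2^2\le1$. The innovations are i.i.d.\ centered Gaussian with positive definite covariance, and $\det(\I-\sum_l\mathbf W_lz^l)\ne0$ for $|z|\le1$.
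\end{assumption}

Assumption \ref{stat} requires neither mixing nor ergodicity. It covers every centered stationary Gaussian process with $\E\|\y_t\|_2^2\le1$, because the expectation then equals $\prod_i(1-\gamma_i/2)^{-1/2}\le\sqrt2$, where $\gamma_i$ are the covariance eigenvalues.

Let $0=\lambda_1\le\cdots\le\lambda_m$ be the eigenvalues of $\bL_2$, and define
\begin{equation}\label{rate}
\chi(b)=\frac b{\sqrt T}+\Bigl(\frac{bp}T\Bigr)^{2/3},\qquad B_k=\frac B{\sqrt{1+\lambda_k}},\qquad
\Psi=\max_{1\le k\le m}\min\Bigl\{1,\frac{kp}T,\chi(B_k)\Bigr\}.
\end{equation}
Without graphs, $\Psi=\min\{1,mp/T,\chi(B)\}$.

\begin{theorem}\label{main}
Suppose that $\sqrt{1+\lambda_2}\le B\le T$. The following hold for the class $\mathfrak W(B)$.
\begin{itemize}
\item[(a)] A polynomial-time forecaster has $\Reg_T\le C\Psi\log^2T$ under Assumption \ref{bounded}.
\item[(b)] A polynomial-time forecaster has $\Exc_T\le C\Psi\log^3T$ under Assumption \ref{stat}.
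\item[(c)] Every forecaster has $\Exc_T\ge c\Psi$ for some process satisfying Assumption \ref{gauss}.
\end{itemize}
\end{theorem}

For exactly sparse cores, the error in a large panel is determined by $s$, $p$ and $T$.

\begin{theorem}\label{sparse}
Suppose that $s\ge1$ and $sp\le T$. For the class $\mathfrak S(s)$, the bounds in (a) and (b) hold with $\Psi$ replaced by
\[
\Psi_s=\sqrt{\frac{s\min\{s,p\}}T}+\frac{sp}T.
\]
The forecasters run in polynomial time if $p^4\le s^2T$, and use exhaustive aggregation otherwise. If $m>T$, then (c) holds with $\Psi_s$.
\end{theorem}

Next, let $\bu_0=\mathbf 1/\sqrt m$, so that $\bu_0^\top\y_t$ is the cross-sectional average of the series before rescaling. Suppose that the whole panel is observed but only this average is scored. That is, each loss $\|\cdot\|_2^2$ in $\Reg_T$ and $\Exc_T$ is replaced by $(\bu_0^\top\cdot)^2$.

\begin{theorem}\label{average}
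Suppose that there are no graphs and $1\le B\le T$. For the panel average and the class $\mathfrak W(B)$, statements (a) and (b) hold with $\Psi$ replaced by
\[
\Psi_{\rm av}=\min\Bigl\{1,\ B\sqrt{\frac pT},\ \Bigl(\frac{B^2}T\Bigr)^{1/3}+\Bigl(\frac{Bp}T\Bigr)^{2/3}\Bigr\}.
\]
If $m>T$, every forecaster has $\Exc_T\ge c\Psi_{\rm av}$ for some centered stationary Gaussian process with $\E\|\y_t\|_2^2\le1$. This process need not satisfy Assumption \ref{gauss}.
\end{theorem}

\begin{remark}\upshape
We compare these rates with the existing ones, ignoring logarithms.
\begin{itemize}
\item The upper bounds contain no condition number, stability margin or mixing time, and they remain bounded as $m\to\infty$. In this respect they differ from the estimation bounds in \cite{BM,NW,WZLL,XNZ}.
\item Theorem \ref{sparse} confirms that the sparsity of the core controls the forecast error, as intended in \cite{XNZ}. It also shows that the rate $s\log(m^2p)/T$ cannot hold uniformly over dense factors. With $m=T+1$, the error is at least of order $T^{-1/2}$ already for $s=1$.
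\item Let $B=1$, $m>T$ and $p=T^{1/4}$. The ridge guarantee is $T^{-3/8}$, and by Theorem \ref{average} no method improves on it for the panel average. For the whole panel, Theorem \ref{main} gives $T^{-1/2}$.
\item The response graph $\bL_1$ does not enter $\Psi$. Of the two graphs in (\ref{class}), only the predictor graph can improve the worst-case rate.
\end{itemize}
\end{remark}

\section{Prewhitened Matrix Exponentiated Gradient Algorithm}\label{secalg}

In this section Assumption \ref{bounded} holds. The algorithm has three building blocks. In each of them, time ranges over an interval of at most $T$ steps.

The first block is recursive least squares. Given regressor matrices $\F_t$, define the \emph{innovation map} $\sS$ on sequences $\bv$ by
\begin{equation}\label{innov}
\begin{gathered}
\Sigma_t=\I+\sum_{u<t}\F_u^\top\F_u,\qquad \beta_t=\bigl(1+\|\F_t\Sigma_t^{-1}\F_t^\top\|\bigr)^{-1/2},\\
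(\sS\bv)_t=\beta_t\Bigl(\bv_t-\F_t\Sigma_t^{-1}\sum_{u<t}\F_u^\top\bv_u\Bigr).
\end{gathered}
\end{equation}
If $\F_t$ is a single row, then $\sS$ acts on scalar sequences, and we apply it entrywise to vectors and matrices. Put $\cost(\sS)=\sum_t\log\beta_t^{-2}$. When two innovation maps are composed, their coefficients $\beta_t$ multiply and their costs add.

The second block turns a prediction of $(\sS\y)_t$ into a forecast of $\y_t$. Let $\sS$ be an innovation map or a composition of two, whose regressors at time $t$ are known before $\y_t$. Given a prediction $\z_t$, let $\check\y_t$ be the value of $\y_t$ for which $(\sS\y)_t$ would equal $\z_t$. Set
\begin{equation}\label{forecast}
\hat\y_t=\check\y_t/\max\{1,\|\check\y_t\|_2\},\qquad \g_t=\beta_t(\hat\y_t-\y_t).
\end{equation}
Note that $\|\g_t\|_2\le2$.

The third block is a matrix exponentiated gradient update. For matrices $\Gamma_t$ with $N$ columns and a step size $\theta>0$, put $d=N(T+1)+1$ and
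\begin{equation}\label{meg}
\mathbf D_t=\begin{pmatrix}\mathbf 0&\Gamma_t\\ \Gamma_t^\top&\mathbf 0\end{pmatrix},\qquad
\mathbf H_t=-\sum_{u<t}(\theta\mathbf D_u+\theta^2\mathbf D_u^2),\qquad
\M_t=\frac{2(e^{\mathbf H_t})_{12}}{d+\tr(e^{\mathbf H_t}-\I)},
\end{equation}
where $(\cdot)_{12}$ is the upper right block.

Now we combine the blocks. The inputs are an orthogonal projector $\bP$ on $\R^m$ of rank $k\ge1$ and a number $b>0$. Let
\begin{equation}\label{param}
\begin{gathered}
J=kp+T\chi(b),\qquad n=\lceil2p\log T\rceil,\qquad N=n+2p,\\
\nu=N/p,\qquad \eta=\frac J{NT},\qquad \theta=\frac b{8\nu J}.
\end{gathered}
\end{equation}
Put $\Z_t=(\y_{t-1},\ldots,\y_{t-N})$ for $N<t\le T$. Let $\sS_1$ be the innovation map with the row of regressors
\[
\bigl(\sqrt\eta\,\vect(\Z_t)^\top,\ T^2\vect(\bP\Z_t)^\top\bigr).
\]
Let $\sS_2$ be the innovation map with the $m\times N$ regressors $\tilde\Z_t=(\sS_1\Z)_t$. Thus $\sS_1$ fits a ridge regression to each series, and $\sS_2$ fits a scalar autoregression common to all series.

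Set $\sS=\sS_2\sS_1$. We identify tensors $\cM\in\R^{m\times m\times N}$ with $m^2\times N$ matrices, so that $\bu\circ\bv\circ\ba$ corresponds to $(\bu\otimes\bv)\ba^\top$. The linear map $\mathsf L_t(\cM)=(\sS(\cM*\y))_t$ is known before $\y_t$. Its adjoint is denoted by $\mathsf L_t^*$.

\begin{algorithm}[htbp]
\caption{Prewhitened Matrix Exponentiated Gradient Forecasting}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\bP$, $b$, $p$, $T$. If $J>T$ or $N\ge T$, forecast $\mathbf 0$ at all times.
\State Forecast $\mathbf 0$ for $t\le N$.
\For{$t=N+1,\ldots,T$}
\State \textbf{Step 1.} Update $\sS_1$ and $\sS_2$ by (\ref{innov}).
\State \textbf{Step 2.} Compute $\M_t$ by (\ref{meg}) and set $\z_t=\mathsf L_t(7b\,\M_t)$.
\State \textbf{Step 3.} Output $\hat\y_t$ from (\ref{forecast}), observe $\y_t$, and set $\Gamma_t=\mathsf L_t^*\g_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

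Every matrix in Algorithm \ref{alg} has size polynomial in $m$ and $T$, so the algorithm runs in polynomial time.

\subsection{Regret Analysis}

The first three lemmas adapt known tools. Lemma \ref{rls} is a form of the ridge regression identity \cite{ZK}. Lemma \ref{mw} is a dimension-free variant of the second-order matrix bounds in \cite{FRS,SL}.

\begin{lemma}\label{rls}
(Innovation map) For every sequence $\bv$ and every vector $\boldsymbol\phi$, the map (\ref{innov}) satisfies
\[
\|\sS(\bv+\F\boldsymbol\phi)\|_2^2\le\|\bv\|_2^2+\|\boldsymbol\phi\|_2^2,\qquad
\cost(\sS)\le\log\det\Bigl(\I+\sum_t\F_t^\top\F_t\Bigr).
\]
\end{lemma}

\begin{lemma}\label{loss}
(Loss decomposition) For every sequence $\f$, the forecasts (\ref{forecast}) satisfy
\[
\sum_t\|\y_t-\hat\y_t\|_2^2\le\|\sS(\y-\f)\|_2^2+4\cost(\sS)+2\sum_t\langle\g_t,\z_t-(\sS\f)_t\rangle.
\]
\end{lemma}

For example, take the regressors $\sqrt\eta\,\x_t^\top$ and $\z_t=\f_t=\mathbf 0$. The total regret relative to all $\cW$ with $\|\cW\|_F\le F$ is then at most $F^2/\eta+4\eta pT$. Optimizing $\eta$ recovers the ridge bound
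\begin{equation}\label{ridge}
\Reg_T\le4F\sqrt{p/T}.
\end{equation}

\begin{lemma}\label{mw}
(Matrix update) Suppose that $\theta\|\Gamma_t\|\le1/2$ for all $t$. For all vectors $\bu,\ba$ of norm at most one, the update (\ref{meg}) satisfies
\[
\sum_t\langle\Gamma_t,\M_t-\bu\ba^\top\rangle\le\frac{\log d}\theta+\frac\theta2\sum_t\bigl(\|\Gamma_t^\top\bu\|_2^2+\|\Gamma_t\ba\|_2^2\bigr).
\]
\end{lemma}

The map $\sS_1$ will control the terms $\|\Gamma_t^\top\bu\|_2$. The terms $\|\Gamma_t\ba\|_2$ can be large when many series are persistent. The next lemma lets us replace a competing model by one whose lag profiles $\ba$ avoid this.

\begin{lemma}\label{filter}
(Flattening filter) Let $\mathbf r$ be a finitely supported sequence in a Euclidean space with $\|\mathbf r\|_2^2\le2$. There is a scalar sequence $h$ supported on $\{0,\ldots,n\}$, with $h_0=1$ and $\|h\|_2^2\le3$, such that
\[
\|h*\mathbf r\|_2^2\le\|\mathbf r\|_2^2+12/T
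\]
and, for all $\ba\in\R^p$,
\[
\|\ba*h\|_2\le7\|\ba\|_2,\qquad \|\ba*h*\mathbf r\|_2\le7\|\ba\|_2.
\]
\end{lemma}

Combining these lemmas gives the regret of Algorithm \ref{alg}.

\begin{theorem}\label{regret}
Suppose that Assumption \ref{bounded} holds. Let $\cW=\cW^0+\cW^1$, where $\|\cW^0\|_F\le T$ and the slices of $\cW^0$ satisfy $\mathbf W^0_l\bP=\mathbf W^0_l$. Suppose that $\cW^1/b$ is a convex combination of tensors $\bu\circ\bv\circ\ba$ whose three vectors have norm at most one. Then Algorithm \ref{alg} satisfies
\[
\sum_{t=1}^T\|\y_t-\hat\y_t\|_2^2\le\sum_{t=1}^T\|\y_t-\cW_{(1)}\x_t\|_2^2+CJ\log^2T.
\]
\end{theorem}

\noindent\textbf{Proof.}
We have $\nu\le C\log T$ and $N\le\nu J$. The zero forecast has total loss at most $T$, so we may assume that $J\le T$ and $N<T$. Let $\e_t=\y_t-\cW_{(1)}\x_t$ for $1\le t\le T$, and $\e_t=\mathbf 0$ otherwise. We may assume that $\|\e\|_2^2\le T$, since otherwise it suffices to prove the claim for $\cW=0$. By (\ref{param}),
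\begin{equation}\label{Jb}
b^2T\le J^2,\qquad b^2p^2T\le J^3.
\end{equation}

\emph{Step 1: the innovation maps.}
Let $\cM',\cM''\in\R^{m\times m\times N}$, where the slices of $\cM''$ are unchanged by right multiplication by $\bP$. Applying Lemma \ref{rls} to each coordinate gives
\begin{equation}\label{S1}
\|\sS_1(\bv+\cM'*\y+\cM''*\y)\|_2^2\le\|\bv\|_2^2+\|\cM'\|_F^2/\eta+\|\cM''\|_F^2/T^4.
\end{equation}
In the same way, $\sum_t\langle\mathbf E,\tilde\Z_t\rangle^2\le\|\mathbf E\|_F^2/\eta$ for every $\mathbf E\in\R^{m\times N}$. Hence
\begin{equation}\label{space}
\|\tilde\Z_t\|_F\le\eta^{-1/2},\qquad \sum_t\|\tilde\Z_t^\top\bv\|_2^2\le N/\eta\quad\text{for }\|\bv\|_2\le1.
\end{equation}
Since $\sS_1$ is a contraction, $\|\tilde\Z\|_2^2\le NT$. Lemma \ref{rls}, Fischer's inequality and (\ref{logdet}) give
\begin{equation}\label{cost}
\cost(\sS)\le\eta NT+kN\log(1+NT^5)+N\log(1+NT)\le C\nu J\log T.
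\end{equation}

\emph{Step 2: the filtered competitor.}
Let $q=\lceil b\sqrt{T/J}\rceil$. Let $\bR$ be the projector onto the leading $\min\{q,m\}$ left singular vectors of $\cW^1_{(1)}$, and let $\cV$ have slices $(\I-\bR)\mathbf W^1_l$. Since $\|\cW^1_{(1)}\|_*\le b$, we have $\|\cV\|_F^2\le b^2/q$. The sequence of pairs $\mathbf r=(\e/\sqrt T,\cV/\sqrt q)$ therefore satisfies
\[
\|\mathbf r\|_2^2\le\|\e\|_2^2/T+b^2/q^2\le(\|\e\|_2^2+J)/T\le2.
\]
Let $h$ be the filter given by Lemma \ref{filter}. For $\|\ba\|_2\le1$ and $\bar\ba=\ba*h$, we get
\begin{equation}\label{hprop}
\|h*\e\|_2^2\le\|\e\|_2^2+J+12,\quad \|\bar\ba\|_2\le7,\quad \|\bar\ba*\e\|_2^2\le49T,\quad \|\bar\ba*\cV\|_F^2\le49q.
\end{equation}

Put $\cM=h*\cW^1$ and $\boldsymbol\phi=-(h_1,\ldots,h_n,0,\ldots,0)^\top\in\R^N$. Filtering the identity $\y=\e+\cW*\y$ gives, for $N<t\le T$,
\[
\y_t-(\cM*\y)_t=\Z_t\boldsymbol\phi+(h*\e)_t+(h*\cW^0*\y)_t.
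\]
Lemma \ref{filter}, applied to each mode-3 fiber, shows that $\|h*\cW^0\|_F\le7T$. We apply Lemma \ref{rls} to $\sS_2$ and then use (\ref{S1}), which yields
\begin{equation}\label{comp}
\|\sS(\y-\cM*\y)\|_2^2\le\|\boldsymbol\phi\|_2^2+\|h*\e\|_2^2+49/T^2\le\|\e\|_2^2+J+C.
\end{equation}

\emph{Step 3: the filtered lag profiles.}
Let $\bar\ba$ be as in (\ref{hprop}). At times $N<t\le T$,
\[
\bar\ba*\y=(\I-\bR)(\bar\ba*\e)+(\bar\ba\bR+\bar\ba*\cV)*\y+(\I-\bR)(\bar\ba*\cW^0)*\y,
\]
where $\bar\ba\bR$ has slices $\bar a_l\bR$. All filters on the right use at most $N$ lags. Moreover, $\|\bar\ba\bR\|_F^2\le49q$ and $\|\bar\ba*\cW^0\|_F\le7\sqrt p\,T$. By (\ref{S1}) and (\ref{hprop}),
\begin{equation}\label{lag}
\sum_t\|\tilde\Z_t\bar\ba\|_2^2=\|\sS_1(\bar\ba*\y)\|_2^2\le C(T+q/\eta).
\end{equation}
Inequality (\ref{Jb}) implies $b^6p^2T^3\le J^7$. Consequently,
\begin{equation}\label{sizes}
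\frac{b^2N}\eta=\frac{\nu^2b^2p^2T}J\le\nu^2J^2,\qquad
\frac{b^2q}\eta\le\nu\Bigl(\frac{b^2pT}J+\frac{b^3pT^{3/2}}{J^{3/2}}\Bigr)\le2\nu J^2.
\end{equation}

\emph{Step 4: the gradients.}
Let $\beta'_t$ and $\Sigma_t$ be the quantities in (\ref{innov}) for $\sS_2$. Then $\Gamma_t=\beta'_t\,\g_t\otimes\tilde\Z_t-\Gamma'_t$, where for every $\cM'$
\[
\langle\Gamma'_t,\cM'\rangle=\beta'_t\sum_{u<t}\bigl\langle\tilde\Z_u\Sigma_t^{-1}\tilde\Z_t^\top\g_t,\ (\sS_1(\cM'*\y))_u\bigr\rangle.
\]
The Cauchy--Schwarz inequality and (\ref{S1}) give
\[
\|\Gamma'_t\|_F^2\le\frac{(\beta'_t)^2}\eta\,\g_t^\top\tilde\Z_t\Sigma_t^{-1}\tilde\Z_t^\top\g_t\le\frac{4(1-(\beta'_t)^2)}\eta.
\]
Hence $\sum_t\|\Gamma'_t\|_F^2\le4\cost(\sS_2)/\eta\le C(N/\eta)\log T$. By (\ref{space}) and (\ref{sizes}), we also have $\|\Gamma_t\|\le4\eta^{-1/2}\le4\nu J/b$, so Lemma \ref{mw} applies.

The matrix $\cM/(7b)$ is a convex combination of matrices $(\bu\otimes\bv)(\bar\ba/7)^\top$ whose two vectors have norm at most one. For each of them, (\ref{Jb}), (\ref{space}), (\ref{lag}) and (\ref{sizes}) give
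\[
\sum_t\bigl(\|\Gamma_t^\top(\bu\otimes\bv)\|_2^2+\|\Gamma_t\bar\ba/7\|_2^2\bigr)\le C\Bigl(T+\frac q\eta+\frac{N\log T}\eta\Bigr)\le\frac{C\nu^2J^2\log T}{b^2}.
\]
Averaging the conclusion of Lemma \ref{mw} over the convex combination, we obtain
\begin{equation}\label{lin}
\sum_t\langle\g_t,\z_t-\mathsf L_t(\cM)\rangle=\sum_t\langle\Gamma_t,7b\,\M_t-\cM\rangle\le C\nu J\log T.
\end{equation}
Finally, apply Lemma \ref{loss} with $\f=\cM*\y$ and insert (\ref{cost}), (\ref{comp}) and (\ref{lin}). The first $N$ steps add at most $N\le\nu J$ to the loss. \qed

\begin{remark}\upshape
The filter $h$ depends on the competitor and on the whole sequence, but it is used only in the analysis. The radius $B$ need not be known either. One can aggregate the runs of Algorithm \ref{alg} over the spectral projectors of $\bL_2$ of ranks $k\le\min\{m,T\}$ and over dyadic $b\in[T^{-1/2},2T]$. This adds $C\log T$ to the total loss.
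\end{remark}

\section{Concluding Remarks}\label{secconc}

We have determined, up to logarithms, the minimax forecasting error relative to Tucker VAR models with an $\ell_1$-bounded core. For the error of the whole panel, the rate is the same for arbitrary bounded sequences and for correctly specified Gaussian models, and it is attained in polynomial time. Persistence makes the lag profiles harder to learn, but it also makes the panel easier to predict, and Lemma \ref{filter} shows that the gain pays for the loss. When only the panel average is scored, that gain is not counted and a cube-root term appears.

Two questions remain open. We do not know whether the rate of Theorem \ref{sparse} can be attained in polynomial time when $p^4>s^2T$. Also, our upper bounds cover models that are additionally smooth along a graph on the lags, but our lower bounds do not, and such smoothness may permit faster rates.

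\section*{Appendix A. Auxiliary Lemmas}

\noindent\textbf{Proof of Lemma \ref{rls}.}
For a sequence $\mathbf w$, let $Q_t$ be the minimum over $\boldsymbol\phi$ of $\sum_{u<t}\|\mathbf w_u-\F_u\boldsymbol\phi\|_2^2+\|\boldsymbol\phi\|_2^2$. The minimizer is $\boldsymbol\phi_t=\Sigma_t^{-1}\sum_{u<t}\F_u^\top\mathbf w_u$. The objective equals $Q_t+(\boldsymbol\phi-\boldsymbol\phi_t)^\top\Sigma_t(\boldsymbol\phi-\boldsymbol\phi_t)$. With $\boldsymbol\delta_t=\mathbf w_t-\F_t\boldsymbol\phi_t$, it follows that
\[
Q_{t+1}-Q_t=\boldsymbol\delta_t^\top(\I+\F_t\Sigma_t^{-1}\F_t^\top)^{-1}\boldsymbol\delta_t\ge\|(\sS\mathbf w)_t\|_2^2.
\]
Summing over $t$ with $\mathbf w=\bv+\F\boldsymbol\phi$ proves the first claim. The second follows from $\beta_t^{-2}\le\det(\I+\F_t\Sigma_t^{-1}\F_t^\top)=\det\Sigma_{t+1}/\det\Sigma_t$. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{loss}.}
We have $\z_t-(\sS\y)_t=\beta_t(\check\y_t-\y_t)$. Since $\hat\y_t$ is the projection of $\check\y_t$ onto a convex set containing $\y_t$, we also have $\langle\hat\y_t-\y_t,\check\y_t-\hat\y_t\rangle\ge0$. Thus $\|\g_t\|_2^2\le\langle\g_t,\z_t-(\sS\y)_t\rangle$, and
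\[
\|\g_t\|_2^2\le2\langle\g_t,\z_t-(\sS\y)_t\rangle-\|\g_t\|_2^2\le2\langle\g_t,\z_t-(\sS\f)_t\rangle+\|(\sS(\y-\f))_t\|_2^2.
\]
Moreover, $\|\y_t-\hat\y_t\|_2^2-\|\g_t\|_2^2\le4(1-\beta_t^2)\le4\log\beta_t^{-2}$. Summing over $t$ proves the lemma. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{mw}.}
The ranges of all $\mathbf D_t$ span a space of dimension less than $d$. After padding the $\Gamma_t$ with zero rows if necessary, choose a $d$-dimensional subspace containing this span. The denominator $Z_t$ in (\ref{meg}) is the trace of $e^{\mathbf H_t}$ on that subspace, where $\mathbf H_t$ has a zero eigenvalue.

The Golden--Thompson inequality $\tr e^{\mathbf H+\mathbf H'}\le\tr(e^{\mathbf H}e^{\mathbf H'})$ and the bound $e^{-x-x^2}\le1-x$ for $|x|\le1/2$ give $Z_{t+1}\le Z_t(1-\theta\langle\Gamma_t,\M_t\rangle)$. Hence the final matrix $\mathbf H$ satisfies
\[
0\le\lambda_{\max}(\mathbf H)\le\log d-\theta\sum_t\langle\Gamma_t,\M_t\rangle.
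\]
The vector $\mathbf w=(\bu,\ba)/\sqrt2$ has norm at most one, so
\[
\lambda_{\max}(\mathbf H)\ge\mathbf w^\top\mathbf H\mathbf w=-\theta\sum_t\bu^\top\Gamma_t\ba-\frac{\theta^2}2\sum_t\bigl(\|\Gamma_t^\top\bu\|_2^2+\|\Gamma_t\ba\|_2^2\bigr).
\]
The two displays prove the lemma. \qed

\medskip
The next lemma converts regret into risk by averaging over time shifts, as in \cite{HJW}.

\begin{lemma}\label{convert}
Suppose that a forecaster with values in the unit ball has $\Reg_T\le\delta$ under Assumption \ref{bounded}, where $\delta\ge0$. Then $T$ runs of it yield a forecaster with $\Exc_T\le24\delta\log T+C/T^2$ under Assumption \ref{stat}. The same holds for the panel average.
\end{lemma}

\noindent\textbf{Proof.}
Let $\rho^2=24\log T$. Run the forecaster on the projections of $\y_t/\rho$ onto the unit ball, and multiply its output by $\rho$. Denote the result at time $t$ by $\Xi_t(\y_{1-p},\ldots,\y_{t-1})$.

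By Markov's inequality, all of $\y_{1-p},\ldots,\y_T$ have norm at most $\rho$ except on an event of probability at most $4T^{-5}$. Off that event the average regret is at most $\rho^2\delta$. On it, the average regret is at most $T^{-1}\sum_t(\rho+\|\y_t\|_2)^2$. By the Cauchy--Schwarz inequality, this contributes at most $C\rho^2T^{-5/2}\le C/T^2$ to the expectation.

Now forecast $\y_T$ by $T^{-1}\sum_{t=1}^T\Xi_t(\y_{T-t+1-p},\ldots,\y_{T-1})$. By convexity and stationarity, its risk is at most $T^{-1}\sum_t\E\|\y_t-\Xi_t(\y_{1-p},\ldots,\y_{t-1})\|_2^2$. The risk of each fixed $\cW$ does not depend on $t$, which proves the claim. \qed

\medskip
All lower bounds use one family of processes. Fix positive integers $\kappa,q,w$ with $qw\le p$. Let $\mathbf U\in\R^{m\times\kappa}$ have orthonormal columns orthogonal to $\bu_0$. Let the $j$-th column of $\A\in\R^{p\times q}$ be $w^{-1/2}$ times the indicator of $\{(j-1)w+1,\ldots,jw\}$.

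Take three independent Gaussian white noises. The first is $\boldsymbol\zeta_t\sim N(\mathbf 0,\I_\kappa)$ and the second is $\xi_t\sim N(0,1/4)$. The third, $\mathbf n_t$, is nondegenerate on the orthogonal complement of $\bu_0$ and the columns of $\mathbf U$, with $\E\|\mathbf n_t\|_2^2\le1/4$. For $\Theta\in\R^{\kappa\times q}$, define
\begin{equation}\label{family}
\begin{gathered}
\mathbf s_t=\frac1{2\sqrt{w\kappa}}\sum_{i=0}^{w-1}\boldsymbol\zeta_{t-i},\qquad \Phi_t=(\mathbf s_{t-1},\ldots,\mathbf s_{t-p})\A,\\
\y_t=\mathbf U\mathbf s_t+\bu_0\bigl(\langle\Theta,\Phi_t\rangle+\xi_t\bigr)+\mathbf n_t.
\end{gathered}
\end{equation}
The tensor $\cW_\Theta=\bu_0\circ(\mathbf U\Theta\A^\top)$ satisfies $(\cW_\Theta*\y)_t=\bu_0\langle\Theta,\Phi_t\rangle$. If $w=1$, the process is a Gaussian VAR with tensor $\cW_\Theta$ and positive definite innovation covariance. It is stable because $\sum_l\mathbf W_lz^l$ is nilpotent.

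Suppose that $\cW_\Theta$ belongs to the competing class. Since $\xi_T$ is independent of the past, the excess risk for the panel average is at least
\[
R(\Theta)=\E\bigl(\bu_0^\top\hat\y_T-\langle\Theta,\Phi_T\rangle\bigr)^2.
\]
If $w=1$, then $(\cW_\Theta*\y)_T$ is the conditional mean of $\y_T$, so the excess risk for the whole panel is also at least $R(\Theta)$.

\begin{lemma}\label{lower}
For every $F>0$ and every forecaster there is a $\Theta$ with $\|\Theta\|_F\le F$ such that the process (\ref{family}) has $\E\|\y_t\|_2^2\le1$ and
\[
R(\Theta)\ge c\min\{F^2w/\kappa,\ 1/w,\ \kappa q/T\}.
\]
\end{lemma}

\noindent\textbf{Proof.}
Put $d=\kappa q$. Each entry of $\Phi_t$ is a moving average of one coordinate of $\boldsymbol\zeta$, with weights $(1,2,\ldots,w,\ldots,2,1)/(2w\sqrt\kappa)$. Its variance $v$ lies in $[w/(6\kappa),w/(4\kappa)]$. Its autocovariance $\gamma(l)$ lies in $[0,v]$ and vanishes for $|l|\ge2w-1$.

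The rows of $\Phi_t$ are independent, and its columns are time shifts of one another by multiples of $w$. Therefore the lag-$l$ covariance matrix $\mathbf C_l$ of $\vect(\Phi_t)$ has at most four nonzero entries in each row and column. This gives $\|\mathbf C_0\|\le4v$, $\|\mathbf C_l\|_F^2\le4dv^2$ and $\tr\mathbf C_l=d\gamma(l)$. By Isserlis' formula,
\begin{equation}\label{iss}
\sum_{t=1-p}^{T-1}\E\langle\Phi_t,\Phi_T\rangle^2=\sum_{l=1}^{T+p-1}\bigl((\tr\mathbf C_l)^2+\tr\mathbf C_0^2+\tr\mathbf C_l^2\bigr)\le2wd^2v^2+16Tdv^2.
\end{equation}

Define $\tau$ by $d\tau^2=\min\{F^2,\kappa/(4w)\}$. Draw the entries of $\Theta$ independently from the density $\tau^{-1}\cos^2(\pi x/(2\tau))$ on $[-\tau,\tau]$, whose Fisher information is $\pi^2/\tau^2$. For every such $\Theta$ we have $\|\Theta\|_F\le F$, and the variance of $\langle\Theta,\Phi_t\rangle$ is at most $4vd\tau^2\le1/4$. Hence $\E\|\y_t\|_2^2\le1$.

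Conditionally on $\boldsymbol\zeta$ and $\mathbf n$, the data form a linear regression on $\Phi_t$ with noise variance $1/4$. The van Trees inequality \cite{GL}, applied in the direction $\Phi_T$, bounds the conditional Bayes risk for $\langle\Theta,\Phi_T\rangle$ from below by
\[
\frac{\|\Phi_T\|_F^4}{\pi^2\tau^{-2}\|\Phi_T\|_F^2+4\sum_{t=1-p}^{T-1}\langle\Phi_t,\Phi_T\rangle^2}.
\]
Now use $\E(X^2/Y)\ge(\E X)^2/\E Y$, $\E\|\Phi_T\|_F^2=dv$ and (\ref{iss}). The prior mean of $R(\Theta)$ is at least
\[
\Bigl(\frac{\pi^2}{dv\tau^2}+8w+\frac{64T}d\Bigr)^{-1}.
\]
Since $dv\tau^2\ge\frac16\min\{F^2w/\kappa,1/4\}$, the lemma follows. \qed

\section*{Appendix B. Proof of Lemma \ref{filter}}

The construction modifies the classical prediction error filter by an exponentially growing penalty. Let $\varrho=e^{-1/p}$, and consider
\[
Q(h)=\|h*\mathbf r\|_2^2+\sum_{j\ge0}\varrho^{-2j}h_j^2
\]
on the Hilbert space of sequences $(h_j)_{j\ge0}$ for which the last sum is finite. This space embeds continuously in $\ell_1$, so $Q^{1/2}$ is an equivalent Hilbert norm. Let $h$ minimize $Q$ subject to $h_0=1$, and put $\sigma^2=Q(h)$. Comparison with $(1,0,0,\ldots)$ gives $\sigma^2\le1+\|\mathbf r\|_2^2\le3$. Since the penalty is at least one, we get
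\begin{equation}\label{noloss}
\|h*\mathbf r\|_2\le\|\mathbf r\|_2,\qquad \|h\|_2^2\le3.
\end{equation}

Put $g_j=\varrho^{-j}h_j$ and $\gamma_l=\sum_t\langle(h*\mathbf r)_t,(h*\mathbf r)_{t-l}\rangle$. For $l\ge1$, the shift of $h$ by $l$ steps belongs to the space and vanishes at $0$. It is therefore $Q$-orthogonal to $h$, which reads $\gamma_l+\varrho^{-l}\sum_jg_jg_{j-l}=0$. By symmetry and the definition of $\sigma^2$,
\begin{equation}\label{white}
\varrho^{|l|}\gamma_l+\sum_jg_jg_{j-l}=\sigma^2\,1_{\{l=0\}}\qquad\text{for all }l\in\mathbb Z.
\end{equation}

Given $\ba\in\R^p$, let $a'_i=\varrho^{-i}a_i$. Summing (\ref{white}) with $l=i-j$ against $a'_ia'_j$ gives
\begin{equation}\label{quad}
\sum_{i,j=1}^pa'_ia'_j\varrho^{|i-j|}\gamma_{i-j}+\|\ba'*g\|_2^2=\sigma^2\|\ba'\|_2^2\le3e^2\|\ba\|_2^2.
\end{equation}
The matrix $(\varrho^{|i-j|}-\varrho^{i+j})_{i,j\ge1}$ is positive semidefinite, being the covariance of an AR(1) process started at zero. So is $(\gamma_{i-j})$. By the Schur product theorem, the first term of (\ref{quad}) is at least
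\[
\sum_{i,j}a'_ia'_j\varrho^{i+j}\gamma_{i-j}=\|\ba*h*\mathbf r\|_2^2.
\]
Since $(\ba*h)_j=\varrho^j(\ba'*g)_j$, the second term is at least $\|\ba*h\|_2^2$. Thus both $\|\ba*h*\mathbf r\|_2$ and $\|\ba*h\|_2$ are at most $\sqrt3\,e\|\ba\|_2\le5\|\ba\|_2$.

It remains to truncate $h$ after lag $n$. By the Cauchy--Schwarz inequality, the discarded part has $\ell_1$ norm
\[
\epsilon\le\sigma\Bigl(\sum_{j>n}\varrho^{2j}\Bigr)^{1/2}\le\sqrt{3p/2}\;T^{-2}\le2T^{-3/2}.
\]
By Young's inequality, truncation increases each of the two norms above by at most $\sqrt{2p}\,\epsilon\|\ba\|_2\le2\|\ba\|_2$. By (\ref{noloss}), the truncated filter also satisfies $\|h*\mathbf r\|_2^2\le(1+\epsilon)^2\|\mathbf r\|_2^2\le\|\mathbf r\|_2^2+12/T$. \qed

\section*{Appendix C. Proof of Theorem \ref{main}}

Since $B_1\ge B_2\ge1$ and $\chi(1)\ge p/T$, the term $k=1$ in (\ref{rate}) equals $p/T$ and the term $k=2$ is at least $p/T$. Hence $\Psi\ge p/T$, and the maximum is attained at some $k\ge2$.

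\emph{Upper bounds.}
If $\Psi=1$, use the zero forecast. Otherwise let $k=\min\{m,\lfloor T\Psi/p\rfloor\}\ge1$, and let $\bP$ project onto the first $k$ eigenvectors of $\bL_2$. For $\cW\in\mathfrak W(B)$, let $\cW^0$ have slices $\mathbf W_l\bP$ and put $\cW^1=\cW-\cW^0$. Then $\|\cW^0\|_F\le B\le T$.

If $k<m$, every unit vector $\ba$ satisfies $(1+\lambda_{k+1})\|(\I-\bP)\ba\|_2^2\le1+\ba^\top\bL_2\ba$. By (\ref{class}), the hypothesis of Theorem \ref{regret} holds with $b=B_{k+1}$. Since $\Psi<\min\{1,(k+1)p/T\}$, the definition of $\Psi$ forces $\chi(b)\le\Psi$. If $k=m$, then $\cW^1=0$ and we take $b=T^{-1/2}$, for which $\chi(b)\le2p/T$. In both cases $J\le3T\Psi$. Theorem \ref{regret} gives (a), and Lemma \ref{convert} gives (b).

\emph{Lower bound.}
Let $k\ge2$ attain the maximum in (\ref{rate}). Put $b=B_k$ and $D=T\Psi$, so that $p\le D\le kp$. One of the two terms of $\chi(b)$ is at least $\Psi/2$. Therefore
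\begin{equation}\label{bl}
b^2\ge\frac\Psi8\min\{D,\ D^2/p^2\}.
\end{equation}

Use (\ref{family}) with $w=1$, $q=p$ and $\kappa=\lceil D/(2p)\rceil$. Then $\kappa\le D/p$ and $\kappa\le k-1$. We can thus take the columns of $\mathbf U$ in the span of the first $k$ eigenvectors of $\bL_2$ and orthogonal to $\bu_0$. Let $F^2=b^2/\min\{\kappa,p\}$, so that $\|\Theta\|_F\le F$ implies $\|\Theta\|_*\le b$.

The singular value decomposition of $\Theta$ gives a Tucker decomposition of $\cW_\Theta$ with $\A_1=\bu_0$ and $\|\cG\|_1=\|\Theta\|_*$. Since $\bL_1\bu_0=\mathbf 0$, the left side of (\ref{class}) is at most $b\sqrt{1+\lambda_k}=B$. Finally, $F^2/\kappa\ge\Psi/8$ by (\ref{bl}), and $\kappa q/T\ge\Psi/2$. Lemma \ref{lower} gives a process satisfying Assumption \ref{gauss} with $R(\Theta)\ge c\Psi$. This proves (c). \qed

\section*{Appendix D. Proof of Theorem \ref{sparse}}

\emph{Upper bounds.}
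By Lemma \ref{convert}, it suffices to prove (a). If $s\ge p$, use (\ref{ridge}) with $F=\sqrt s$. If $s<p$ and $p^4\le s^2T$, then $\chi(s)\le2s/\sqrt T$, and Theorem \ref{main} without graphs applies with $B=s$. Both forecasters run in polynomial time.

For the remaining case, let $s<p$. We may assume $N<T$, since otherwise the zero forecast suffices. Consider a filter $h$ on $\{0,\ldots,n\}$ with $h_0=1$ and vectors $\ba_1,\ldots,\ba_s\in\R^p$, all with entries in $[-2,2]$. To these we associate an expert that forecasts $\mathbf 0$ for $t\le N$. For $t>N$ it uses the innovation map $\sS$ with the row of regressors
\[
\F_t=T^{-1/4}\bigl((\ba_1*h*\y)_t^\top,\ldots,(\ba_s*h*\y)_t^\top\bigr)
\]
and the prediction $\z_t=(\sS\f)_t$, where $\f=\y-h*\y$. Note that $\f_t$ is known before $\y_t$. By Lemmas \ref{rls} and \ref{loss}, for all matrices $\mathbf G_1,\ldots,\mathbf G_s$ the total loss of this expert is at most
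\begin{equation}\label{expert}
N+\sum_{t=N+1}^T\Bigl\|(h*\y)_t-\sum_l\mathbf G_l(\ba_l*h*\y)_t\Bigr\|_2^2+\sqrt T\sum_l\|\mathbf G_l\|_F^2+4\log\det\Bigl(\I+\sum_t\F_t^\top\F_t\Bigr).
\end{equation}

Fix $\cW\in\mathfrak S(s)$ with residuals $\e$. As before, we may assume $\|\e\|_2^2\le T$. After deleting the zero slices of the core, all ranks are at most $s$. Take $h$ from Lemma \ref{filter} applied to $\e/\sqrt T$. Let $\ba_l$ be the columns of $\A_3$ and $\mathbf G_l=\A_1\cG_{::l}\A_2^\top$, padded with zeros. The second term of (\ref{expert}) is then at most $\|\e\|_2^2+12$, and the third is at most $s\sqrt T$.

The vector $(\ba_l*h*\y)_t$ differs from $(\ba_l*h*\e)_t$ by a vector in the range of $\A_1$. Hence the components of the $\F_t$ orthogonal to a fixed subspace of dimension at most $s^2$ have total squared norm at most $49s\sqrt T$. By Fischer's inequality and (\ref{logdet}), the last term of (\ref{expert}) is at most $C(s\sqrt T+s^2\log T)$.

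For these fixed $\mathbf G_l$, the partial derivatives of (\ref{expert}) in the entries of $h$ and $\ba_l$ are at most $T^C$ on the box. Rounding the entries to a grid of mesh $T^{-C'}$, with $C'$ a large absolute constant, therefore changes (\ref{expert}) by at most one. Exponential weighting over the grid costs $C(n+sp)\log T$. Since $s<p$, the total regret is at most $C(s\sqrt T+sp\log^2T)$, as required.

\emph{Lower bound.}
We first show that $\cW_\Theta\in\mathfrak S(s)$ if $\|\Theta\|_F^2\le s/2$ and $\min\{\kappa,q\}\le\lceil s/2\rceil$. Write the singular value decomposition $\mathbf U\Theta\A^\top=\sum_i\sigma_i\bv_i\ba_i^\top$ with $\sigma_i>0$, and let $n_i=\lceil\sigma_i^2\rceil$. Then $\sum_in_i<s/2+\lceil s/2\rceil$, so $\sum_in_i\le s\le m$.

Choose mutually orthogonal subspaces of dimensions $n_i$ containing the respective $\bv_i$. In the $i$-th subspace, choose an orthonormal basis whose sum is $\sqrt{n_i}\,\bv_i$. With these bases as predictor factors, the core has $\sum_in_i$ nonzero entries, of sizes $\sigma_i/\sqrt{n_i}\le1$.

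Now apply Lemma \ref{lower} twice with $w=1$ and $F^2=s/2$, writing $s'=\min\{s,p\}$. The choice $q=\lceil s'/2\rceil$, $\kappa=\lfloor\sqrt{sT/s'}\rfloor$ gives the bound $c\sqrt{ss'/T}$. The choice $q=p$, $\kappa=\lceil s/2\rceil$ gives $csp/T$. In both cases $\kappa\le T\le m-1$. The larger of the two bounds is at least $c\Psi_s/2$. \qed

\section*{Appendix E. Proof of Theorem \ref{average}}

\emph{Upper bounds.}
Lemma \ref{loss} applies equally to the scalar target $\bu_0^\top\y_t\in[-1,1]$. The zero forecast and (\ref{ridge}) give the first two terms of $\Psi_{\rm av}$. For the third, put $J=(B^2T(T+p^2))^{1/3}$ and $\eta=J/(pT)$. We may assume $J\le T$. By Lemma \ref{convert}, it suffices to obtain total regret $CJ\log T$.

Split time into blocks $I_j=\{(j-1)p+1,\ldots,jp\}$, and set $\y_t=\mathbf 0$ for $t>T$. For $1\le j\le\lceil T/p\rceil$ and $\omega\in\{\pi l/p:0\le l<2p\}$, define
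\[
\mathbf d_j(\omega)=\sum_{t\in I_{j-1}\cup I_j}\y_te^{-\mathrm i\omega t},\qquad
E_j=\Bigl\{\omega:\sum_{1\le i<j}\|\mathbf d_i(\omega)\|_2^2>T^2/J\Bigr\}.
\]
The set $E_j$ is known before block $j$ begins, and $E_1$ is empty. Parseval's identity gives $\sum_\omega\|\mathbf d_j(\omega)\|_2^2\le4p^2$. Hence $|E_j|\le4pJ/T$ and $\sum_j|E_j|\le4J$.

Let $\sS$ be the innovation map whose row of regressors consists of $\sqrt\eta\,\x_t^\top$ and two more coordinates for each pair $(j,\omega)$. These coordinates equal $T\cos\omega t$ and $T\sin\omega t$ if $t\in I_j$ and $\omega\in E_j$, and vanish otherwise. At most $8J$ of them are ever nonzero, so $\cost(\sS)\le CJ\log T$.

Put $\tilde\X=\sS\X$, and let $\bv,\ba$ have norm at most one. As in (\ref{space}),
\begin{equation}\label{avspace}
\|\tilde\X_t\|_F\le\eta^{-1/2}\le J/B,\qquad \sum_t\|\tilde\X_t^\top\bv\|_2^2\le p/\eta\le J^2/B^2.
\end{equation}
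Let $\hat a(\omega)=\sum_la_le^{-\mathrm i\omega l}$, so that $\sum_\omega|\hat a(\omega)|^2\le2p$. For $t\in I_j$, Fourier inversion gives
\[
\X_t\ba=\frac1{2p}\sum_\omega\operatorname{Re}\bigl(\hat a(\omega)\mathbf d_j(\omega)e^{\mathrm i\omega t}\bigr).
\]
The terms with $\omega\in E_j$ form a combination of the added regressors. Its coefficients have total squared norm at most $2p\lceil T/p\rceil/T^2\le2$. By Parseval's identity, the remaining terms have total energy at most
\[
\frac1{2p}\sum_\omega|\hat a(\omega)|^2\sum_{j:\,\omega\notin E_j}\|\mathbf d_j(\omega)\|_2^2\le T^2/J+4p^2.
\]
Lemma \ref{rls} and $J\le T$ now yield
\begin{equation}\label{avlag}
\sum_t\|\tilde\X_t\ba\|_2^2\le T^2/J+4p^2+2\le6J^2/B^2.
\end{equation}

Run (\ref{meg}) with $\Gamma_t=g_t\tilde\X_t$ and $\theta=B/(4J)$, and predict $z_t=B\langle\M_t,\tilde\X_t\rangle$. Each competitor $\bu_0^\top\cW_{(1)}\x_t$ is $B$ times a convex combination of terms $\bv^\top\X_t\ba$ as above. Lemmas \ref{loss} and \ref{mw}, with (\ref{avspace}), (\ref{avlag}) and the fact that $\sS$ is a contraction, give total regret at most $CJ\log T$.

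\emph{Lower bound.}
Since $m>T$, the construction in Appendix C gives $R(\Theta)\ge c\min\{1,(Bp/T)^{2/3}\}$. It remains to obtain $c\delta$, where
\[
\delta=\min\{1,\ B\sqrt{p/T},\ (B^2/T)^{1/3}\}\ge1/T.
\]
Use (\ref{family}) with $q=1$, $w=\min\{p,\lceil1/\delta\rceil\}$, $\kappa=\lceil T\delta\rceil\le m-1$ and $F=B$. The tensor $\cW_\Theta$ has a single core entry of size $\|\Theta\|_F\le B$. We have $1/w\ge\delta/2$ and $\kappa/T\ge\delta$. Since $B^2p/T\ge\delta^2$ and $B^2/T\ge\delta^3$, we also have
\[
\frac{F^2w}\kappa\ge\frac{B^2\min\{p,1/\delta\}}{2T\delta}\ge\frac\delta2.
\]
Lemma \ref{lower} gives $R(\Theta)\ge c\delta$. As $\Psi_{\rm av}\le\delta+\min\{1,(Bp/T)^{2/3}\}$, the theorem follows. \qed

\end{document}
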